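\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Theorem}{\indent Theorem}
\newtheorem{Lemma}{\indent Lemma}
\newcommand{\DD}{P\ r\ o\ o\ f}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Dsym}{\mathcal{D}_{KL}^{sym}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}

\title{\textbf{Recurrence Theorem for the Estimator of the Symmetric
Kullback--Leibler (KL) Divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the plug-in estimator of the symmetric Kullback--Leibler (KL)
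divergence, computed from an i.i.d.\ sample with random labels, hits the true
value exactly infinitely often. We answer this for all parameters. With three
or more symbols it does not. With two symbols and different distributions it
does if and only if both distributions are rational. With two symbols and equal
distributions it does if and only if the label probability or the symbol
probability is rational or has continued fraction denominators with
$\sum_i k_i^{-2}\ln k_{i+1}=\infty$. In the last setting the same series gives
the mean number of hits up to a bounded error. For equal distributions we also
prove that the smallest nonzero values of the estimator have order
$n^{-3+o(1)}$, $n^{-2+o(1)}$ and $n^{-1+o(1)}$ for two, three and more symbols,
respectively.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Symmetric KL-divergence estimation,
recurrence, contingency tables, Brjuno condition.}

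\section{Introduction}

The Kullback--Leibler divergence \cite{KL} and its symmetric form, due to
Jeffreys \cite{Jef}, are among the usual ways of comparing two probability
measures. For probability vectors $\bp=(p_j)$ and $\bq=(q_j)$ with positive
entries on an alphabet $\mathcal{X}=\{a_1,\dots,a_r\}$, $r\geq2$, the symmetric
form is
$$
\Dsym(\bp||\bq)=\sum_{j=1}^r(p_j-q_j)\ln\frac{p_j}{q_j}.
$$
In classification problems $\bp$ and $\bq$ describe one feature in two classes,
and the class of each observation is random too. This is the setting of Rojas
and Logachov \cite{RL}, which we adopt.

Let $(X_i,Y_i)$, $i\geq1$, be independent copies of a vector $(X,Y)$ with values
in $\mathcal{X}\times\{0,1\}$, and let
$$
p=1-q=\PP(Y=1)\in(0,1),\quad p_j=\PP(X=a_j|Y=1),\quad q_j=\PP(X=a_j|Y=0).
$$
The first $n$ observations are summarized by the contingency table
$$
T_n=\begin{pmatrix}m_1&\cdots&m_r\\ n_1-m_1&\cdots&n_r-m_r\end{pmatrix},\quad
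n_j=\sum_{i=1}^n\II(X_i=a_j),\quad m_j=\sum_{i=1}^n\II(X_i=a_j,Y_i=1).
$$
We put $m=m_1+\dots+m_r$ and suppress the dependence of the counts on $n$. The
empirical measures and the error of the plug-in estimator are
$$
\hat p_{j,n}=\frac{m_j}{m},\qquad \hat q_{j,n}=\frac{n_j-m_j}{n-m},\qquad
\eta_n=\Dsym(\hat\bp_n||\hat\bq_n)-\Dsym(\bp||\bq).
$$
If $T_n$ has an empty cell we set $\eta_n=+\infty$. Nothing below depends on
this convention.

The law of large numbers and the central limit theorem for $\eta_n$ are the
subject of \cite{RL}. For a random walk these two theorems have a classical
companion, P\'olya's recurrence theorem \cite{Pol}. We ask for the corresponding
statement here: \emph{is $\eta_n=0$ for infinitely many $n$?}

Linearization suggests an answer. If $\bp\neq\bq$, then $n\eta_n$ is to first
order a centred random walk on the line, for every $r$. If $\bp=\bq$, then
$n(\hat\bp_n-\hat\bq_n)$ is to first order a centred walk of dimension $r-1$,
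which is recurrent for $r\leq3$. For two samples of the same nonrandom size and
$\bp=\bq$, the estimator indeed vanishes infinitely often exactly when $r\leq3$.
With random labels both predictions fail, and the answer depends on the
arithmetic of the parameters.

To state it, take $\alpha\in(0,1)$ and let $u_i/k_i$, $2\leq k_1<k_2<\dots$, be
the convergents of its continued fraction whose denominators exceed one. If
$\alpha$ is rational, the list ends with $u_i/k_i=\alpha$ and we put
$k_{i+1}=\infty$. Define
$$
B(\alpha)=\sum_i\frac{\ln k_{i+1}}{k_i^2},\qquad
B_N(\alpha)=\sum_i\frac{\ln\min(\sqrt N,k_{i+1})}{k_i^2}.
$$
The series $B(\alpha)$ diverges for rational $\alpha$ and for some Liouville
numbers, such as $\sum_j2^{-t_j}$ with $t_1=1$, $t_{j+1}=4^{t_j}$. It converges
for every irrational number that is not Liouville. With $k_i$ in place of
$k_i^2$ it is Brjuno's series \cite{Brj}. The version with squares has appeared
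in the study of Fourier series built from Eisenstein series, see \cite{LMPS}.

Earlier work on divergence estimators gives limit laws and almost sure upper
rates \cite{BL,RL}, or minimax risks \cite{BZLV,HJW}. We know of no result on
the zeros of the error or on its smallest values. The closest question is that
of Chung and Erd\H{o}s \cite{CE} on the lower limit of a centred Bernoulli sum,
where Diophantine properties of the success probability also enter. Their
statistic is linear, and it has zeros only for rational parameters. For
$\bp=\bq$ and $r=2$ our question concerns the zeros of the quadratic form
$\det T_n$. General anticoncentration bounds for such forms \cite{Cos,KS} are not
summable in $n$, so they cannot decide it. Three ideas below have known origins.
Rational isotropic planes of a form of signature $(2,2)$ are treated separately
in \cite{EMM}. The first part of Lemma~\ref{l.geo} is a monotonicity argument of
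Minty's kind \cite{Min}. The case $r\geq4$ of Theorem~\ref{t.3} is essentially
the escape estimate of Dvoretzky and Erd\H{o}s \cite{DE}.

\section{Main results}

The constants $C,c>0$, and those implied by $O$ and $\asymp$, depend only on
$p,\bp,\bq$ and may change from line to line. We write $|\cdot|$ for the
Euclidean norm and $\FF_n$ for the $\sigma$-field of the first $n$ observations.
A \emph{table of size $n$} is a $2\times r$ array of nonnegative integers with
sum $n$, and we use the letters $m_j,n_j,m$ for any table. A table is
\emph{positive} if it has no empty cell. Put $\theta=\EE T_1$ and
$W=\sqrt n\ln n$. A table is \emph{typical} if each entry is within $W$ of the
corresponding entry of $n\theta$. Typical tables of large size are positive, and
Hoeffding's inequality gives
\begin{equation}\label{typ}
\PP(T_n\text{ is not typical})\leq4r\exp\{-2\ln^2n\}.
\end{equation}
For a positive table,
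\begin{equation}\label{delta}
\hat p_{j,n}-\hat q_{j,n}=\frac{\Delta_j}{m(n-m)},\qquad \Delta_j:=nm_j-mn_j.
\end{equation}
If $r=2$, then $\Delta_1=-\Delta_2$ is the determinant of the table.

We use the following classical facts.
\begin{itemize}
\item \emph{Chung--Fuchs theorem} \cite{CF}. A centred random walk in the plane
with bounded steps a.s.\ visits every neighbourhood of the origin infinitely
often.
\item \emph{L\'evy's lemma} \cite{Dur}. If $(\mathcal{G}_i)$ is a filtration,
$E_i\in\mathcal{G}_{i+1}$ and $\sum_i\PP(E_i|\mathcal{G}_i)=\infty$ a.s., then
a.s.\ infinitely many $E_i$ occur.
\item \emph{Continued fractions and divisors} \cite{HW}. We have
$(2k_ik_{i+1})^{-1}\leq|\alpha-u_i/k_i|\leq(k_ik_{i+1})^{-1}$. A reduced fraction
$u/k$ that is not a convergent satisfies $|k\alpha-u|\geq1/(2k)$. The number of
divisors of $n$ is $n^{o(1)}$.
\item \emph{Gauss reduction.} A planar lattice of determinant $v$ has a basis
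$e_1,e_2$ with $|e_1||e_2|\leq2v$.
\end{itemize}

\begin{Theorem} (\textbf{Recurrence}) \label{t.1}
Almost surely $\eta_n=0$ for infinitely many $n$ in each of the following cases:

(a) $r=2$, $\bp\neq\bq$, and both $p_1$ and $q_1$ are rational;

(b) $r=2$, $\bp=\bq$, and $B(p)+B(p_1)=\infty$.

\noindent In all other cases $\sum_n\PP(\eta_n=0)<\infty$, so a.s.\ there are
only finitely many zeros. If $r\geq3$, then $\PP(\eta_n=0)\leq n^{-3/2+o(1)}$.
\end{Theorem}

\DD. By Lemma~\ref{l.loc}, every table of size $n$ has probability at most
$Cn^{1/2-r}$. In view of (\ref{typ}), for the upper bounds it is enough to count
typical tables.

\emph{Step 1: $r\geq3$, $\bp\neq\bq$.} By Lemma~\ref{l.ar}, the tables of size
$n$ with $\eta_n=0$ fall into at most $C(\ln n)^C$ classes, each described by
the relations (\ref{rel}). By Lemma~\ref{l.geo}(i), a table of a given class is
determined by $m,n_1,\dots,n_{r-1}$. So a class contains $O(W^r)$ typical
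tables, and
$$
\PP(\eta_n=0)\leq C(\ln n)^Cn^{-(r-1)/2}.
$$
This suffices for $r\geq4$. For $r=3$, Lemma~\ref{l.geo}(ii) shows that $m$ and
one entry of the second row determine a table of a given class up to two
choices. So a class contains $O(W^2)$ typical tables, and
$\PP(\eta_n=0)\leq C(\ln n)^Cn^{-3/2}$.

\emph{Step 2: $r\geq3$, $\bp=\bq$.} Now $\eta_n=0$ implies that all $\Delta_j$
vanish. Write $m/n=u/k$ in lowest terms. Then $k$ divides $n$, and $m$ is a
multiple of $n/k$. Also $m_j=un_j/k$, so $k$ divides every $n_j$, and the table
is determined by $m,n_1,\dots,n_{r-1}$. For a given $k$ the number of typical
tables of this kind is at most
$$
C(1+Wk/n)(1+W/k)^{r-1}\leq CW^{r-1}\ln^2n,
$$
as one sees by considering $k\leq W$ and $k>W$ separately. Summing over the
divisors $k$ of $n$ gives $\PP(\eta_n=0)\leq n^{-r/2+o(1)}$.

\emph{Step 3: $r=2$, $\bp\neq\bq$.} Suppose that $p_1$ or $q_1$ is irrational.
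By the last assertion of Lemma~\ref{l.ar}, some neighbourhood of $(\bp,\bq)$
contains no rational pair with the same divergence. Hence no typical table of
large size gives $\eta_n=0$, and (\ref{typ}) applies. If $p_1$ and $q_1$ are
rational, then
$$
\sum_{i=1}^n\Big(\II(Y_i=1)(\II(X_i=a_1)-p_1),\ \II(Y_i=0)(\II(X_i=a_1)-q_1)\Big)
$$
is a centred walk on a planar lattice. It returns to the origin infinitely
often. At all sufficiently late returns $\hat\bp_n=\bp$ and $\hat\bq_n=\bq$.

\emph{Step 4: $r=2$, $\bp=\bq$.} Here $X$ and $Y$ are independent, and a
positive table gives $\eta_n=0$ if and only if it is singular. If
$B(p)+B(p_1)<\infty$, the assertion follows from Theorem~\ref{t.2}, whose proof
does not use the present theorem. Transposing the table exchanges the roles of
$p$ and $p_1$, so it remains to treat the case $B(p)=\infty$.

For a reduced fraction $u/k\in(0,1)$, let $H(u/k)$ be the set of tables with
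\begin{equation}\label{H}
km_1=un_1,\qquad km_2=un_2.
\end{equation}
All these tables are singular. We claim that if $s$ is large, $k\leq s$,
$t\geq s^4$ and $|u/k-p|\leq t^{-1/2}$, then
\begin{equation}\label{hit}
\PP\big(T_n\in H(u/k)\text{ for some }s<n\leq t\,\big|\,\FF_s\big)
\geq c\min\Big(1,\frac{\ln t}{k^2}\Big).
\end{equation}
Let $s^2\leq n\leq t$ and let $k$ divide $n$. There are at least $\sqrt n/k$
multiples $n_1$ of $k$ with $|n_1-np_1|\leq\sqrt n$. Each gives a table
$\bt\in H(u/k)$ of size $n$ with $|\bt-n\theta|\leq C\sqrt n$. Since
$|T_s-s\theta|\leq2s\leq2\sqrt n$, the array $\bt-T_s$ is within $C\sqrt n$ of
$(n-s)\theta$. Lemma~\ref{l.loc} gives $\PP(T_n=\bt|\FF_s)\geq cn^{-3/2}$, and
therefore
$$
\sum_{s<n\leq t}\PP(T_n\in H(u/k)|\FF_s)
\geq\sum_{s^2\leq n\leq t,\ k|n}\frac{c}{nk}\geq\frac{c\ln t}{k^2}.
$$
The equations (\ref{H}) are linear, so the increment between two visits to
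$H(u/k)$ lies in $H(u/k)$. By Lemma~\ref{l.pl}, the mean number of visits up to
time $t$, counted from any given visit, is at most $C(1+k^{-2}\ln t)$. Now
(\ref{hit}) follows from Lemma~\ref{l.hit}.

If $p=u/k$ is rational, apply (\ref{hit}) to the intervals $(s_i,s_{i+1}]$ with
$s_{i+1}=s_i^4$. The conditional probabilities are bounded away from zero. If
$p$ is irrational, apply (\ref{hit}) with $u/k=u_i/k_i$, $s=k_i$, $t=k_{i+1}$,
for all large $i$ with $k_{i+1}\geq k_i^4$. The other indices contribute a
finite amount to $B(p)$, so the sum of $\min(1,k_i^{-2}\ln k_{i+1})$ over the
chosen indices diverges. In both cases L\'evy's lemma shows that $T_n$ is a.s.\
singular infinitely often. Only finitely many $T_n$ have an empty cell, and the
theorem follows. $\Box$

\medskip
The series $B$ also measures how many zeros there are. Let $Z_N$ be the number
of $n\leq N$ with $\eta_n=0$.

\begin{Theorem} (\textbf{Mean Number of Zeros}) \label{t.2}
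Let $r=2$ and $\bp=\bq$. Then, uniformly in $N\geq1$,
$$
\EE Z_N=\frac{1}{\pi\sqrt{pq\,p_1p_2}}
\left(\frac{B_N(p)}{\sqrt{pq}}+\frac{B_N(p_1)}{\sqrt{p_1p_2}}\right)+O(1).
$$
\end{Theorem}

\DD. Tables with an empty cell contribute $O(1)$ to every sum below, by
(\ref{typ}). For a positive singular table write $m/n=u/k$ and $n_1/n=w/l$ in
lowest terms. The table lies in $H(u/k)$, so $k$ divides $\gcd(n_1,n_2)=n/l$.
Thus $n=gkl$ for an integer $g\geq1$, and the table is determined by $u/k$,
$w/l$ and $g$. Since $n\geq kl$, Lemma~\ref{l.loc} bounds its probability by
\begin{equation}\label{one}
C(gkl)^{-3/2}\exp\Big\{-c\frac lk(kp-u)^2-c\frac kl(lp_1-w)^2\Big\}.
\end{equation}

First consider the tables for which $u/k$ is a convergent of $p$. For
$\delta_i=u_i/k_i-p$ we have
$\ln\min(N,\delta_i^{-2})=2\ln\min(\sqrt N,k_{i+1})+O(\ln k_i)$. Summing
Lemma~\ref{l.pl} over $i$, we find that these tables contribute
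$$
\frac{B_N(p)}{\pi pq\sqrt{p_1p_2}}+O\Big(\sum_ik_i^{-3/2}\Big)
=\frac{B_N(p)}{\pi pq\sqrt{p_1p_2}}+O(1)
$$
to $\EE Z_N$. By transposition, the tables for which $w/l$ is a convergent of
$p_1$ give the second term of the theorem. In a table counted twice, $k$ and $l$
determine $u$ and $w$. By (\ref{one}) such tables contribute at most
$C\sum_{g,k,l}(gkl)^{-3/2}<\infty$.

It remains to bound the contribution of the tables for which neither fraction is
a convergent. By symmetry we may assume $k\leq l$. Then
$$
\sum_w\exp\Big\{-c\frac kl(lp_1-w)^2\Big\}\leq C\sqrt{\frac lk},\qquad
\frac lk(kp-u)^2\geq\frac{(kp-u)^2}{2}+\frac{l}{8k^3},
$$
where we used $|kp-u|\geq1/(2k)$. Summing (\ref{one}) over $g$, $w$ and $u$
leaves $Ck^{-2}l^{-1}\exp\{-cl/k^3\}$. The sum over $l$ is at most
$Ck^{-2}\ln k$, and this is summable in $k$. $\Box$

\medskip
For example, $p=p_1=q_1=1/2$ gives $\EE Z_N=\frac2\pi\ln N+O(1)$, which is twice
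the value for the planar simple random walk.

When $\bp=\bq$ the normal limit of $\sqrt n\eta_n$ is degenerate and
$\eta_n\geq0$. The next theorem describes how close the estimator then comes to
zero without hitting it. Unlike the zeros, these near misses obey the same law
for all values of $p$ and $\bp$.

\begin{Theorem} (\textbf{Smallest Nonzero Values}) \label{t.3}
Let $\bp=\bq$. Then a.s.
$$
\limsup_{n\to\infty,\ \eta_n\neq0}\frac{\ln(1/\eta_n)}{\ln n}=
\begin{cases}3,&r=2,\\ 2,&r=3,\\ 1,&r\geq4.\end{cases}
$$
\end{Theorem}

\DD. Denote $U=m-np$, $V_j=n_j-np_j$ and $R_j=m_j-pn_j-p_jm+npp_j$. Then
\begin{equation}\label{R}
\Delta_j=nR_j-UV_j.
\end{equation}
For the table $T_n$ we have
$R_j=\sum_{i\leq n}(\II(Y_i=1)-p)(\II(X_i=a_j)-p_j)$. So $R=(R_j)$ is a centred
walk with bounded steps in the hyperplane $\sum_jR_j=0$. Put $\Delta=(\Delta_j)$.
For typical tables of large size, (\ref{delta}) and (\ref{R}) give
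\begin{equation}\label{comp}
\eta_n\asymp n^{-4}|\Delta|^2,\qquad|\Delta-nR|\leq Cn\ln^2n.
\end{equation}
Hence we must show that
$$
\gamma:=\liminf_{n\to\infty,\ \Delta\neq0}\frac{\ln|\Delta|}{\ln n}
$$
equals $1/2$, $1$ and $3/2$ in the three cases.

\emph{Upper bounds for $\gamma$.} For $r=2$, Lemma~\ref{l.io} gives
$\gamma\leq1/2$. For $r\geq3$, Theorem~\ref{t.1} shows that $\Delta\neq0$ for all
large $n$. If $r=3$, then $|R|\leq1$ infinitely often by the Chung--Fuchs
theorem, so $\gamma\leq1$ by (\ref{comp}). If $r\geq4$, then $|R|\leq CW$ for
typical tables, so $\gamma\leq3/2$.

\emph{Lower bounds for $\gamma$.} Fix $\varepsilon\in(0,1/2)$ and let $N$ run
through the powers of two. We consider sizes $N\leq n<2N$. Each probability
below will be at most $N^{-\varepsilon+o(1)}$, which is summable, so the
Borel--Cantelli lemma applies.

Let $r=2$. By Lemma~\ref{l.cnt}, at most $N^{3/2-\varepsilon+o(1)}$ typical
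tables satisfy $0<|\Delta|\leq N^{1/2-\varepsilon}$. Each has probability at most
$CN^{-3/2}$. Therefore $\gamma\geq1/2-\varepsilon$.

Let $r=3$, and consider typical tables with $0<|\Delta|\leq N^{1-\varepsilon}$.
Choose $j$ with $\Delta_j\neq0$ and another index $j'$. By Lemma~\ref{l.cnt}
there are at most $N^{2-\varepsilon+o(1)}$ choices of $(n,m,n_j,m_j)$. There are
$O(W)$ choices of $n_{j'}$. Since $|\Delta_{j'}|\leq n$, there are then at most
three choices of $m_{j'}$. These numbers determine the table, which has
probability at most $CN^{-5/2}$. Therefore $\gamma\geq1-\varepsilon$.

Let $r\geq4$ and $\rho=\lfloor N^{1/2-\varepsilon}\rfloor$. By Kolmogorov's
inequality there is a constant $A$ such that, started from $|R|\leq\rho$, the
walk stays in the ball $|R|\leq A\rho$ for $\rho^2$ steps with probability at
least $1/2$. Given $m,n_1,\dots,n_r$, the condition $|R|\leq A\rho$ leaves
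$O(\rho^{r-1})$ tables. So for $N\leq n\leq3N$ this condition has probability at
most
$$
CW^r\rho^{r-1}N^{1/2-r}+4re^{-2\ln^2N}\leq C(\ln N)^r(\rho/\sqrt N)^3.
$$
We estimate the mean time spent in the larger ball from both sides, using the
strong Markov property, and obtain
$$
\frac{\rho^2}{2}\,\PP(|R|\leq\rho\text{ for some }N\leq n<2N)
\leq CN(\ln N)^r(\rho/\sqrt N)^3.
$$
This probability is thus at most $N^{-\varepsilon+o(1)}$, and (\ref{comp}) gives
$\gamma\geq3/2-\varepsilon$. Letting $\varepsilon\to0$ along a sequence completes
the proof. $\Box$

\medskip
For $\bp=\bq$ the three theorems concern only the table $T_n$, so they hold
equally for the empirical mutual information of $X$ and $Y$. In particular, the
sample correlation of two independent coins with biases $\alpha$ and $\beta$
vanishes infinitely often if and only if $B(\alpha)+B(\beta)=\infty$. We have
not determined the smallest nonzero values of $|\eta_n|$ for $\bp\neq\bq$.

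\section{Auxiliary results}

The first two lemmas are standard.

\begin{Lemma} \label{l.loc}
For a table $\bt$ of size $n\geq1$ let
$\chi^2=\sum_{a,j}(t_{aj}-n\theta_{aj})^2/(n\theta_{aj})$. Then
\begin{equation}\label{llt}
\PP(T_n=\bt)=(2\pi n)^{1/2-r}\prod_{a,j}\theta_{aj}^{-1/2}\,
\Big(e^{-\chi^2/2}+O\big(n^{-1/2}e^{-c\chi^2}\big)\Big).
\end{equation}
In particular, $\PP(T_n=\bt)\leq Cn^{1/2-r}\exp\{-c|\bt-n\theta|^2/n\}$.
Moreover, for every $A>0$ there is $c_A>0$ such that, for large $n$, every
integer array $\bt$ with sum $n$ and $|\bt-n\theta|\leq A\sqrt n$ is a table and
$\PP(T_n=\bt)\geq c_An^{1/2-r}$.
\end{Lemma}

\DD. Let $n$ be large and $\chi\leq n^{1/6}$. Then
$t_{aj}=n\theta_{aj}(1+O(\chi/\sqrt n))$. Stirling's and Taylor's formulas give
(\ref{llt}) with $\exp\{-\chi^2/2+O((1+\chi^3)/\sqrt n)\}$ in place of the
bracket, and this has the required form. If $\chi>n^{1/6}$, then by Pinsker's
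inequality
$$
\PP(T_n=\bt)\leq\exp\Big\{-\sum_{a,j}t_{aj}\ln\frac{t_{aj}}{n\theta_{aj}}\Big\}
\leq e^{-c\chi^2}\leq Cn^{-r}e^{-c\chi^2/2}.
$$
The main term of (\ref{llt}) obeys a bound of the same form. Bounded values of
$n$ are absorbed in the constants. The other assertions follow from
(\ref{llt}). $\Box$

\begin{Lemma} \label{l.hit}
Let $\mathcal{A}$ be a finite set of tables of sizes greater than $s$, and put
$T_0=0$. If $\sum_{h\geq0}\PP(\bt+T_h\in\mathcal{A})\leq b$ for all
$\bt\in\mathcal{A}$, then
$$
\PP(T_n\in\mathcal{A}\text{ for some }n\,|\,\FF_s)
\geq\frac1b\sum_n\PP(T_n\in\mathcal{A}|\FF_s).
$$
\end{Lemma}

\DD. By the strong Markov property at the first visit, the mean number of visits
is at most $b$ times the probability of a visit. $\Box$

\medskip
In the next two lemmas $D=\Dsym(\bp||\bq)>0$. For probability vectors $\bx,\by$
with positive entries we put $\bd=\bx-\by$ and $\bl=(\ln(x_j/y_j))_j$, so that
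$\Dsym(\bx||\by)=\langle\bd,\bl\rangle$. For a positive table we take
$\bx=\hat\bp_n$ and $\by=\hat\bq_n$. For fixed $\bd$ the divergence equals
\begin{equation}\label{conv}
\sum_jd_j\ln\Big(1+\frac{d_j}{y_j}\Big).
\end{equation}
The $j$th term has second derivative $d_j(y_j^{-2}-(y_j+d_j)^{-2})$, which is
positive if $d_j\neq0$. Hence (\ref{conv}) takes the value $D$ at most twice on
any line along which some coordinate $y_j$ with $d_j\neq0$ varies.

\begin{Lemma} \label{l.ar}
For every $n\geq2$ there are at most $C(\ln n)^C$ pairs $(L,\bh)$, where
$\bh\in\mathbb{R}^r$ and $L$ is a linear subspace of $\mathbb{R}^r$ containing
$\mathbf{1}=(1,\dots,1)$, such that every positive table of size $n$ with
$\langle\bd,\bl\rangle=D$ satisfies, for one of these pairs,
\begin{equation}\label{rel}
\bd\perp L,\qquad\bl\in\bh+L,\qquad\langle\bd,\bh\rangle=D.
\end{equation}
If $r=2$ and $\varepsilon>0$, then only finitely many rational pairs $(\bx,\by)$
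satisfy $\langle\bd,\bl\rangle=D$ and $|d_1|\geq\varepsilon$.
\end{Lemma}

\DD. Let $\bx,\by$ be rational. For a prime $\varpi$, let
$\bnu_\varpi\in\mathbb{Z}^r$ list the exponents of $\varpi$ in the fractions
$x_j/y_j$. Then
$$
\bl=\sum_\varpi\bnu_\varpi\ln\varpi,\qquad
\langle\bd,\bl\rangle=\sum_\varpi\langle\bd,\bnu_\varpi\rangle\ln\varpi,
$$
and the coefficients $\langle\bd,\bnu_\varpi\rangle$ are rational. Logarithms of
primes are linearly independent over $\mathbb{Q}$. So either there are no
rational solutions, or $D=\sum_{\varpi\in S}c_\varpi\ln\varpi$ for a unique
finite nonempty set $S$ and unique nonzero rational numbers $c_\varpi$. In the
second case every rational solution satisfies
$$
\langle\bd,\bnu_\varpi\rangle=c_\varpi\ \ (\varpi\in S),\qquad
\langle\bd,\bnu_\varpi\rangle=0\ \ (\varpi\notin S).
$$
Also $\langle\bd,\mathbf{1}\rangle=0$. Thus (\ref{rel}) holds with
$$
L=\mathrm{span}\{\mathbf{1},\ \bnu_\varpi:\varpi\notin S\},\qquad
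\bh=\sum_{\varpi\in S}\bnu_\varpi\ln\varpi.
$$
For a table of size $n$ the entries of each $\bnu_\varpi$ are at most
$2\log_2n$ in absolute value. The space $L$ is determined by at most $r$ of
these vectors, and $\bh$ by $|S|$ of them. So there are
$O((\ln n)^{r(r+|S|)})$ pairs.

If $r=2$, take $\varpi\in S$. Then $c_\varpi/d_1=\nu_{\varpi,1}-\nu_{\varpi,2}$
is an integer of absolute value at most $|c_\varpi|/\varepsilon$. This leaves
finitely many $\bd$. By (\ref{conv}), each of them admits at most two
$\by$. $\Box$

\begin{Lemma} \label{l.geo}
Fix a pair $(L,\bh)$ as in Lemma~\ref{l.ar}.

(i) At most one positive table with given $m,n_1,\dots,n_r$ satisfies
(\ref{rel}).

(ii) If $r=3$, there is an index $j_0$ such that at most two pairs $(\bx,\by)$
with a given value of $y_{j_0}$ satisfy (\ref{rel}).
\end{Lemma}

\DD. (i) For two such tables we have $\bd-\bd'\perp L$ and $\bl-\bl'\in L$, so
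$$
\sum_j(d_j-d_j')(\lambda_j-\lambda_j')=0.
$$
When $m$ and $n_j$ are fixed, $x_j$ is strictly increasing and $y_j$ is strictly
decreasing in $m_j$. So $d_j$ and $\lambda_j$ are both strictly increasing in
$m_j$. The $j$th term of the sum is therefore positive unless $m_j=m_j'$, and
the two tables coincide.

(ii) We may assume that (\ref{rel}) has a solution. Since $D>0$, we have
$\bd\neq0$, and so $\dim L$ equals $1$ or $2$.

If $\dim L=2$, then $\bd$ lies on the line $L^\perp$, and
$\langle\bd,\bh\rangle=D$ determines it. Choose $i$ with $d_i\neq0$ and any
$j_0\neq i$. The vectors $\by$ with given $y_{j_0}$ lie on a line along which
$y_i$ varies. Since (\ref{rel}) implies $\langle\bd,\bl\rangle=D$, the remark
after (\ref{conv}) applies.

If $\dim L=1$, then $x_j=y_je^{h_j}/\sum_iy_ie^{h_i}$, so $\by$ determines
$\bx$. The equation $\langle\bd,\bh\rangle=D$ becomes
$$
\sum_jy_jh_je^{h_j}-\Big(D+\sum_jy_jh_j\Big)\sum_jy_je^{h_j}=0.
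$$
As $D>0$, there are indices $i,i'$ with $h_i\neq h_{i'}$. Let $j_0$ be the third
index. For fixed $y_{j_0}$ the equation is quadratic in $y_i$, with leading
coefficient $-(h_i-h_{i'})(e^{h_i}-e^{h_{i'}})\neq0$. $\Box$

\medskip
In the remaining lemmas $\bp=\bq$.

\begin{Lemma} \label{l.pl}
Let $r=2$, let $u/k\in(0,1)$ be a reduced fraction, and put $\delta=u/k-p$.
Then, uniformly in $u/k$ and $N\geq1$,
$$
\sum_{1\leq n\leq N}\PP(T_n\in H(u/k))
=\frac{\ln\min(N,\delta^{-2})}{2\pi pq\sqrt{p_1p_2}\;k^2}+O(k^{-3/2}).
$$
\end{Lemma}

\DD. The set $H(u/k)$ contains tables of size $n$ only if $k$ divides $n$. In
that case it contains exactly one table for each multiple $n_1$ of $k$ in
$[0,n]$. This table is $n$ times the product of its marginal frequencies, so
$$
\chi^2=\chi_1^2+\chi_2^2+\frac{\chi_1^2\chi_2^2}{n},\qquad
\chi_1^2=\frac{n\delta^2}{pq},\qquad\chi_2^2=\frac{(n_1-np_1)^2}{np_1p_2}.
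$$
By (\ref{llt}) its probability equals
$$
\frac{1}{(2\pi n)^{3/2}pq\,p_1p_2}
\Big(e^{-(\chi_1^2+\chi_2^2)/2}+O\big(n^{-1/2}e^{-c\chi_2^2}\big)\Big).
$$
We sum over $n_1$ and compare with an integral. The sum of $e^{-\chi_2^2/2}$ is
$\sqrt{2\pi np_1p_2}/k+O(1)$, and the error terms in the bracket add up to
$O(1)$. Thus, for $n=gk$,
$$
\PP(T_n\in H(u/k))
=\frac{\exp\{-gk\delta^2/(2pq)\}}{2\pi pq\sqrt{p_1p_2}\;k^2g}
+O\big((gk)^{-3/2}\big).
$$
For all $G>0$ and $\varepsilon\geq0$ we have
$\sum_{g\leq G}g^{-1}e^{-\varepsilon g}=\ln^+\min(G,1/\varepsilon)+O(1)$. With
$G=N/k$ and $\varepsilon=k\delta^2/(2pq)$ this is
$\ln\min(N,\delta^{-2})+O(\ln k)$. Since $k^{-2}\ln k=O(k^{-3/2})$, the lemma
follows. $\Box$

\begin{Lemma} \label{l.cnt}
Fix $j$ and let $1\leq\Psi\leq N$. The typical tables with $N\leq n<2N$ and
$0<|\Delta_j|\leq\Psi$ give at most $N^{1+o(1)}\Psi$ different quadruples
$(n,m,n_j,m_j)$.
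\end{Lemma}

\DD. With the notation of (\ref{R}), direct multiplication shows that
$$
M:=\begin{pmatrix}n&n_j\\ m&m_j\end{pmatrix}
=E_p\begin{pmatrix}n/N&V_j/\sqrt N\\ U/\sqrt N&R_j\end{pmatrix}E_{p_j}^\top,
\qquad E_\alpha:=\begin{pmatrix}\sqrt N&0\\ \alpha\sqrt N&1\end{pmatrix}.
$$
By (\ref{R}) we have $|R_j|\leq C\ln^2N$, so all entries of the middle factor
are $O(\ln^2N)$. The rows of $E_\alpha$ generate a lattice of determinant
$\sqrt N$ whose nonzero vectors have length at least one. By Gauss reduction
there are $F,G\in GL_2(\mathbb{Z})$, independent of the table, such that the
rows $e_1,e_2$ of $FE_p$ and the rows $f_1,f_2$ of $GE_{p_j}$ satisfy
$$
|e_1||e_2|\leq2\sqrt N,\qquad|f_1||f_2|\leq2\sqrt N.
$$
The integer matrix $FMG^\top=(z_{ab})$ determines $M$, and
$$
|z_{ab}|\leq C|e_a||f_b|\ln^2N,\qquad z_{11}z_{22}-z_{12}z_{21}=\pm\Delta_j.
$$
All four lengths are at least one. Hence each of the pairs $(z_{11},z_{22})$ and
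$(z_{12},z_{21})$ takes $O(N\ln^4N)$ values. Since $\Delta_j\neq0$, at least one
of these pairs has a nonzero product. Choose the other pair and the determinant,
in $O(\Psi N\ln^4N)$ ways. The nonzero product is then known. It is
$O(N\ln^4N)$, so it has $N^{o(1)}$ factorizations. $\Box$

\begin{Lemma} \label{l.io}
Let $r=2$. Then a.s.\ $0<\Delta_1\leq C\sqrt n$ for infinitely many $n$.
\end{Lemma}

\DD. Let $N=4^i$ be large and $\varepsilon=1/54$. We first construct a set of
target tables. For integers $n,m$ with $2N\leq n\leq4N$ and
$|m-np|\leq\sqrt N$, consider the lattice
$$
\Gamma_{n,m}=\{(k,\,nu-mk):k,u\in\mathbb{Z}\},
$$
which has determinant $n$. Call $(n,m)$ \emph{bad} if this lattice has a nonzero
vector of length at most $\varepsilon\sqrt N$, and \emph{good} otherwise. For a
bad pair we may take such a vector with $k\geq1$ and $\gcd(u,k)=1$. Then
$$
k\leq\varepsilon\sqrt N,\qquad|m-nu/k|\leq\varepsilon\sqrt N/k,\qquad
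|u/k-p|\leq N^{-1/2}.
$$
For fixed $n$, one fraction $u/k$ accounts for at most
$1+2\varepsilon\sqrt N/k\leq3\varepsilon\sqrt N/k$ values of $m$. Distinct
fractions with $2^b\leq k<2^{b+1}$ are at least $4^{-b-1}$ apart, so at most
$1+8\cdot4^bN^{-1/2}$ of them lie within $N^{-1/2}$ of $p$. The number of bad
values of $m$ is therefore at most
$$
3\varepsilon\sqrt N\sum_{b\geq0,\ 2^b\leq\sqrt N}
\big(2^{-b}+8\cdot2^bN^{-1/2}\big)\leq54\varepsilon\sqrt N=\sqrt N.
$$
There are at least $2\sqrt N$ values of $m$ in all, so there are at least
$N^{3/2}$ good pairs.

For a good pair, both vectors of a reduced basis of $\Gamma_{n,m}$ have length
at most $\rho:=8\sqrt N/\varepsilon$. So every point of the plane is within
$\rho$ of the lattice. Choose one lattice point $(n_1,\,nm_1-mn_1)$ within
$\rho$ of $(np_1,2\rho)$. The numbers $n,m,n_1,m_1$ define an array with
$$
\rho\leq\Delta_1\leq3\rho,\qquad|U|\leq\sqrt N,\qquad|V_1|\leq\rho.
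$$
By (\ref{R}) we have $R_1=O(1)$. Thus the array is within $C\sqrt N$ of
$n\theta$, and it is a table. Let $\mathcal{A}_i$ be the set of these tables. It
has at least $N^{3/2}$ elements, and at most one for each pair $(n,m)$. It is
enough to prove that a.s.\ infinitely many of the sets $\mathcal{A}_i$ are
visited.

Put $\xi_i=|T_N-N\theta|/\sqrt N$. On the event $\{\xi_i\leq4\}$,
Lemma~\ref{l.loc} shows that each table of $\mathcal{A}_i$ has conditional
probability at least $cN^{-3/2}$ given $\FF_N$. On this event, therefore,
$\sum_n\PP(T_n\in\mathcal{A}_i|\FF_N)\geq c$. On the other hand, there is at
most one target for each $(n,m)$. So for $\bt\in\mathcal{A}_i$ and
$1\leq h\leq2N$, Lemma~\ref{l.loc} gives
$$
\PP(\bt+T_h\in\mathcal{A}_i)\leq Ch^{-3/2}\sum_{v\in\mathbb{Z}}
e^{-c(v-hp)^2/h}\leq\frac Ch.
$$
Lemma~\ref{l.hit} with $b=C\ln N$ now yields
\begin{equation}\label{last}
\PP(T_n\in\mathcal{A}_i\text{ for some }n\,|\,\FF_{4^i})
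\geq\frac ci\,\II(\xi_i\leq4).
\end{equation}

Finally, $\xi_{i+1}\leq\xi_i/2+\zeta_{i+1}$, where the variables
$\zeta_{i+1}=2^{-i-1}|T_{4^{i+1}}-T_{4^i}-3\cdot4^i\theta|$ are independent and
$\EE\zeta_{i+1}^2\leq1$. Kolmogorov's strong law gives
$\limsup_II^{-1}\sum_{i\leq I}\zeta_i\leq1$, and hence
$\limsup_II^{-1}\sum_{i\leq I}\xi_i\leq2$ a.s. So the set $\{i:\xi_i\leq4\}$ has
lower density at least $1/2$, and the right-hand sides of (\ref{last}) have an
infinite sum. The event in (\ref{last}) belongs to $\FF_{4^{i+1}}$, and L\'evy's
lemma completes the proof. $\Box$

\end{document}
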